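# Exact Limits on Inexact Reference Model Matching in Unconstrained Hierarchical Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical model predictive control (MPC) scheme of Vermillion, Menezes and Kolmanovsky, the inner loop may deviate from its reference model provided that a small gain condition holds. This paper determines how far that condition can be relaxed if the two loops keep exchanging $N$-step predictions once per step. The setting is an unstable, stabilizable linear plant with no poles on the unit circle, a stable reference model that cancels no unstable pole, and no input constraints. The inner loop is restricted only by a gain bound from revisions of the outer plan to revisions of its predicted mismatch. For every $N$, a linear matrix inequality gives the exact threshold on this gain. A quadratic MPC law stabilizes all such inner loops below the threshold, and no deterministic outer law does so above it. As $N\to\infty$, the threshold tends to the smallest directional gain of the reference model at an unstable plant pole. For one virtual input and a unit-delay reference model, it rises from the reciprocal of the *product* of the unstable pole moduli to the reciprocal of the *largest* one.

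## 1. Introduction

This paper concerns a plant driven by an actuator through a virtual control input $v$. An outer loop requests a value $v_{des}$, and an inner loop delivers it approximately. In the design of Vermillion, Menezes and Kolmanovsky (2013), hereafter VMK, the outer loop knows the inner loop through a reference model $F$. It treats the mismatch $\tilde v=v-Fv_{des}$ in two ways:

1. Far from the origin, the loops exchange $N$-step predictions of $v_{des}$ and $\tilde v$, and rate-like constraints limit how much these are revised.
2. Near the origin, the exchange stops. Stability then follows from $\gamma_1\gamma_2<1$, where $\gamma_1$ is the $\ell_2$ gain from $\tilde v$ to $v_{des}$ and $\gamma_2$ is the gain in the other direction (VMK, Proposition 2).

We ask how much mismatch could be tolerated if the exchange never stopped.

Without predictions, the question is classical. The optimal margin is an interpolation quantity that couples all unstable poles (Kimura, 1984; Glover, 1986), and linear time-varying control does not enlarge it (Khargonekar et al., 1987). For a multiplicative error on one input, it is the reciprocal of the product of the unstable pole moduli (Elia and Mitter, 2001; Fu and Xie, 2005). Qiu et al. (2013) extend this law to several channels whose capacities can be allocated, and Chen et al. (2014) extend it to noisy channels that an encoder can mix. Work on layered and distributed MPC, including Dunbar and Murray (2006), Picasso et al. (2010), Moriyasu et al. (2026) and Noroozi and Sharifi (2026), gives sufficient conditions for particular schemes.

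Our approach treats the $N$ entries of a plan as $N$ uncertain channels whose directions are fixed by the plant. For unconstrained systems satisfying Assumptions 1–4 below, it yields:

- The exact tolerable revision gain $\Gamma_N$ at each horizon, over all deterministic outer laws. The VMK condition can hold only if $\gamma_2<\Gamma_1$.
- A closed form for $\Gamma_\infty=\lim\Gamma_N$. With one virtual input, $\Gamma_\infty=\min|F(a)|$ over the unstable poles $a$, so the coupling between poles disappears.
- The horizon needed with a unit-delay reference model, and plants for which $\Gamma_\infty/\Gamma_1$ is exponential in the plant order.
- For each $\gamma<\Gamma_\infty$, one outer law that stabilizes every stable VMK inner loop with $\gamma_2\le\gamma$.

The fixed-horizon result belongs to a known family, in which nonlinear control gives no advantage against structured integral quadratic constraints (Savkin and Petersen, 1995; Petersen et al., 2000). We prove it directly, with no regularity assumption on the outer law. To our knowledge, the limit formula and the horizon law are new.

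## 2. Problem Statement

The plant and reference model are those of VMK:
$$
\begin{aligned}
x_1(k+1)&=A_1x_1(k)+B_1\big(Cx_f(k)+\tilde v(k)\big),\\
x_f(k+1)&=A_fx_f(k)+B_fv_{des}(k),
\end{aligned}\tag{1}
$$
where $v_{des},\tilde v\in\mathbb R^q$ and $F(z)=C(zI-A_f)^{-1}B_f$. As in their Proposition 2, there are no input constraints. We assume:

- *Assumption 1:* $(A_1,B_1)$ is stabilizable.
- *Assumption 2:* $A_1$ has an eigenvalue outside the unit circle and none on it.
- *Assumption 3:* All eigenvalues of $A_f$ lie inside the unit circle.
- *Assumption 4:* The number
$$
\Gamma_\infty=\min\frac{|\psi B_1F(a)|}{|\psi B_1|}\tag{2}
$$
is positive. The minimum is over complex row vectors $\psi\ne0$ with $\psi A_1=a\psi$ and $|a|>1$, and $|\cdot|$ is the Euclidean norm.

Assumption 4 says that the reference model cancels no unstable pole, which VMK also require. The margin by which it holds will turn out to be the tolerable mismatch.

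At step $k\ge0$, the outer loop sends a plan $v_{des}(k+i|k)$, $i=0,\dots,N-1$. The inner loop answers with predictions $\tilde v(k+1+i|k)$, $i=0,\dots,N-1$. The first entries are executed, so $v_{des}(k)=v_{des}(k|k)$ and $\tilde v(k+1)=\tilde v(k+1|k)$. We set $\tilde v(0|-1)=\tilde v(0)$ and count all other unannounced entries as zero.

An *outer law* is any deterministic rule that computes the plan at step $k$ from $\tilde v(0)$, the states of (1) up to step $k$, and all earlier messages. It may be nonlinear, time-varying or adaptive. A run is *stable* if $x_1,x_f,v_{des},\tilde v$ are square summable.

The revisions made at step $k$ are
$$
r_i(k)=v_{des}(k+i|k)-v_{des}(k+i|k-1),\qquad s_i(k)=\tilde v(k+1+i|k)-\tilde v(k+1+i|k-1),
$$
and $r(k),s(k)$ denote the stacked vectors. An inner loop has *revision gain* $\gamma$ if every run admits a constant $b$ such that
$$
\sum_{k\le K}\sum_{i\le j}|s_i(k)|^2\le\gamma^2\sum_{k\le K}\sum_{i\le j}|r_i(k)|^2+b\qquad(K\ge0,\ 0\le j<N).\tag{3}
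$$

Condition (3) is a relative version of a rate-like constraint, and it leaves the inner cost function free. The truncation at $j$ expresses causality: revising a late entry of the plan does not license an error in an early entry. For $N=1$, (3) is an ordinary $\ell_2$ gain bound from $v_{des}$ to $\tilde v$.

## 3. Control Design Formulation

### 3.1 Imbalance Dynamics

Let $\Pi x_1\in\mathbb R^n$ be the unstable coordinates of the plant. Thus $\Pi A_1=A\Pi$, where $A$ carries exactly the unstable eigenvalues. Put
$$
B=\Pi B_1,\qquad S=\sum_{m\ge0}A^{-m-1}BCA_f^m,\qquad E=SB_f .
$$
Since $AS-SA_f=BC$, the variable $\xi=\Pi x_1+Sx_f$ obeys
$$
\xi(k+1)=A\xi(k)+Ev_{des}(k)+B\tilde v(k).
$$
If $\phi A=a\phi$, then $\phi E=\phi BF(a)$. Hence $\Gamma_\infty=\min|\phi E|/|\phi B|$ over left eigenvectors of $A$, and both $(A,B)$ and $(A,E)$ are controllable.

The *imbalance* is the part of $\xi$ that the standing predictions fail to cancel:
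$$
e(k)=\xi(k)+\sum_{i=0}^{N-1}A^{-i-1}\big(Ev_{des}(k+i|k-1)+B\tilde v(k+i|k-1)\big).
$$
It is known to the outer loop at step $k$. Substitution gives
$$
e(k+1)=Ae(k)+f(k),\qquad f(k)=\sum_{i=0}^{N-1}\big(A^{-i}Er_i(k)+A^{-i-1}Bs_i(k)\big).\tag{4}
$$
Because $A^{-k}\to0$, every bounded solution satisfies
$$
Ae(K)=-\sum_{k\ge0}A^{-k}f(K+k).\tag{5}
$$

### 3.2 Model Predictive Control Framework

Write $\mathcal L(D)=A^{-1}DA^{-T}$. For $X\in\{B,E\}$ and positive weights $\mu=(\mu_0,\dots,\mu_{N-1})$, define the positive definite matrices
$$
W_X=\sum_{m\ge1}\mathcal L^m(XX^T),\qquad W_X(\mu)=\sum_{i=0}^{N-1}\mu_i\mathcal L^i(W_X).
$$
The candidate threshold is
$$
\Gamma_N=\sup\{\gamma\ge0:\ W_E(\mu)\succ\gamma^2W_B(\mu)\text{ for some }0<\mu_0\le\dots\le\mu_{N-1}\}.\tag{6}
$$
For fixed $\gamma$, this is a linear matrix inequality in $N$ scalars.

Write $|r|_\mu^2=\sum_i|r_i|^2/\mu_i$. Suppose that $g>0$ and positive weights $\mu,\nu$ give $Y=W_E(\mu)-g^2W_B(\nu)\succ0$. The outer MPC then revises its plan by
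$$
r(k)=\arg\min_r\ \Big\{|r|_\mu^2+y^TY^{-1}y\ :\ y=Ae(k)+\sum_iA^{-i}Er_i\Big\}.\tag{7}
$$
This law is linear and time-invariant. With nondecreasing weights, it is cheaper to revise distant entries, whose errors can still be corrected before execution.

## 4. Deriving the Tolerable Revision Gain at a Fixed Horizon

We first show that (7) handles every gain below $\Gamma_N$, and then that no outer law handles a larger one.

### 4.1 Stabilization Below the Threshold

**Proposition 1** (Dissipation): *Under (7), there is a positive definite quadratic form $V$ such that*
$$
V(e(k+1))-V(e(k))\le-|r(k)|_\mu^2+g^{-2}|s(k)|_\nu^2.\tag{8}
$$
*If $r$ and $s$ are square summable, the run is stable.*

**Proof.** Put
$$
Q_E=\sum_i\mu_i\mathcal L^i(EE^T),\qquad Q_B=\sum_i\nu_i\mathcal L^{i+1}(BB^T),\qquad P=Y+g^2Q_B,
$$
and let $V(e)=e^TP^{-1}e$. The identities $W_E(\mu)=\mathcal L(Q_E+W_E(\mu))$ and $W_B(\nu)-Q_B=\mathcal L(W_B(\nu))$ give $APA^T=Y+Q_E$.

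We use the least squares formula
$$
\min\Big\{\sum_jz_j^TH_j^{-1}z_j:\ \sum_jM_jz_j=z\Big\}=z^T\Big(\sum_jM_jH_jM_j^T\Big)^{-1}z .
$$
Applied to $Ae(k)=y-\sum_iA^{-i}Er_i$, it shows that the optimal value in (7) is $V(e(k))$. Applied to $e(k+1)=y+\sum_iA^{-i-1}Bs_i(k)$, it gives
$$
V(e(k+1))\le y^TY^{-1}y+g^{-2}|s(k)|_\nu^2 .
$$
These two facts prove (8).

If $r,s\in\ell_2$, then $e$ is bounded by (8), and so $e\in\ell_2$ by (5). Each announced entry is a sum of at most $N$ recent revisions. Hence $v_{des},\tilde v,\xi\in\ell_2$, and therefore $x_f,\Pi x_1\in\ell_2$. The remaining plant coordinates form a stable system with an $\ell_2$ input. $\Box$

The proof is the usual completion of squares of $H_\infty$ control (Başar and Bernhard, 1995), applied to revisions.

**Proposition 2** (Stabilization): *If $\gamma<\Gamma_N$, one law of the form (7) makes every run stable for every inner loop of revision gain $\gamma$.*

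**Proof.** Choose $g\in(\gamma,\Gamma_N)$ and nondecreasing weights $\mu=\nu$ with $Y\succ0$. Multiply the $j$th inequality in (3) by $1/\mu_j-1/\mu_{j+1}\ge0$, where $1/\mu_N=0$, and add. This gives
$$
\sum_{k\le K}|s(k)|_\mu^2\le\gamma^2\sum_{k\le K}|r(k)|_\mu^2+b/\mu_0 .
$$
Summing (8) then yields
$$
(1-\gamma^2/g^2)\sum_{k\le K}|r(k)|_\mu^2\le V(e(0))+b/(g^2\mu_0).
$$
Thus $r,s\in\ell_2$, and Proposition 1 applies. $\Box$

### 4.2 Instability Above the Threshold

**Proposition 3** (No outer law does better): *Let $\gamma>\Gamma_N$. For every outer law, every initial state and every $b>0$, some inner loop satisfying (3) makes $(x_1,x_f)$ unbounded.*

**Proof.** With the outer law and initial state fixed, each sequence $s$ determines a run. Call $s$ *admissible* if this run satisfies (3). An admissible $s$ defines an inner loop, which replays $s$ while the plans agree with that run and makes no revisions after the first disagreement. This inner loop satisfies (3) on all runs. It therefore suffices to derive a contradiction from the supposition that $(x_1,x_f)$ is bounded for every admissible $s$.

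Fix constants with
$$
\Gamma_N<\gamma_0<\gamma,\qquad1<\theta<\gamma_0^2/\Gamma_N^2,\qquad0<\eta<1-1/\theta,
$$
so that $(1-\eta)(1+\theta\eta)>1$. We build $s$ from *bursts* and, at separate times, *kicks*. Kicks use only $s_{N-1}$. Define the budgets
$$
\beta_j(K)=b+\sum_{k<K}\sum_{i\le j}\big(\gamma_0^2|r_i(k)|^2-|s_i(k)|^2\big),
$$
with kicks omitted from the sum. The sequence is admissible if all budgets stay positive and the accumulated kick energy never exceeds $\gamma^2-\gamma_0^2$ times the accumulated energy of $r$.

*One round.* Suppose that $s$ is defined before step $K$ and all $\beta_j=\beta_j(K)$ are positive. Define nondecreasing weights by $1/\mu_i=\sum_{j\ge i}1/\beta_j$. By (6), some real row vector $\phi\neq0$ satisfies
$$
\phi W_E(\mu)\phi^T\le\Gamma_N^2\,\phi W_B(\mu)\phi^T .
$$
Taking a sufficiently large integer $T_0$ and rescaling $\phi$, we obtain
$$
\sum_{k=0}^{T_0-1}\sum_i\mu_i|\phi A^{-k-i-1}B|^2=\eta,\qquad\phi W_E(\mu)\phi^T<\gamma_0^2\eta/\theta.\tag{9}
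$$
Consider the two continuations
$$
s_i^\pm(K+k)=\pm\mu_i(\phi A^{-k-i-1}B)^T\qquad(0\le k<T_0),
$$
followed by zeros. Each spends the fraction $\alpha_j=\beta_j^{-1}\sum_{k\ge K}\sum_{i\le j}|s_i^\pm(k)|^2$ of budget $j$. By the choice of $\mu$ and (9), $\sum_j\alpha_j=\eta<1$. Both continuations are therefore admissible.

We claim that one of the responses $r^\pm$ satisfies
$$
\gamma_0^2\sum_{k\ge K}|r(k)|_\mu^2>\theta\eta.\tag{10}
$$
This is clear if either has infinite energy. Otherwise the messages are bounded in both runs. The states are bounded by supposition, so $e$ is bounded and (5) holds in both runs.

Put $d=(r^+-r^-)/2$. Then $d(K)=0$, because the outer loop moves first. Subtracting the two instances of (5) and multiplying by $\phi/2$ gives
$$
\sum_{k\ge1}\sum_i\phi A^{-k-i}E\,d_i(K+k)=-\eta .
$$
By Cauchy–Schwarz,
$$
\eta^2\le\phi W_E(\mu)\phi^T\sum_{k\ge K}|d(k)|_\mu^2 .
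$$
By (9), $d$ satisfies (10). By the triangle inequality, so does $r^+$ or $r^-$.

Follow that continuation until the burst has ended and a partial sum in (10) exceeds $\theta\eta$. Budget $j$ is now $\beta_j(1-\alpha_j+\omega_j)$, where $\omega_j\ge0$ and $\sum_j\omega_j>\theta\eta$. The product of the budgets has been multiplied by at least
$$
\prod_j(1-\alpha_j)(1+\omega_j)\ge(1-\eta)(1+\theta\eta)>1.\tag{11}
$$

*Kicks.* Fix a unit vector $u_0$ with $B_1u_0\ne0$. Suppose a round ends at step $K'$ and $m-1$ kicks have been made so far. If the unused kick allowance is at least $m^2$, play $s_{N-1}(K')=mu_0$, with all other revisions zero during steps $K',\dots,K'+N-1$. This decreases no budget and produces $\tilde v(K'+N)=mu_0$. Whether or not a kick was made, start the next round.

The resulting infinite sequence is admissible. By (11), the product of the budgets tends to infinity, so $\sum_k|r(k)|^2=\infty$. Infinitely many kicks therefore occur, and $B_1\tilde v$ is unbounded. By (1), this contradicts the boundedness of $(x_1,x_f)$. $\Box$

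The inner loop in this proof spends a small share of its budgets, and the outer loop's correction more than repays it. Reweighting the budgets in each round borrows the idea behind Blackwell's (1956) approachability theorem.

## 5. Deriving the Long-Horizon Limit and the Required Horizon

### 5.1 The Limit

Inequality (6) must hold in every direction, whereas (2) involves only eigenvectors. The next proposition closes this gap, including for repeated and complex poles.

**Proposition 4** (From eigenvectors to all directions): *Let $D$ be real and symmetric, with $\phi D\phi^*>0$ for every complex left eigenvector $\phi$ of $A$. Then $\sum_{j=0}^Jc_j\mathcal L^j(D)\succ0$ for some $J$ and some $c_j\ge0$.*

**Proof.** Otherwise the convex cone of such sums misses the open cone of positive definite matrices. By separation, there is a nonzero $Z_0\succeq0$ with $\operatorname{tr}(Z_0\mathcal L^j(D))\le0$ for all $j$. Let
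$$
Z(t)=\sum_{j\ge0}t^j(A^{-j})^TZ_0A^{-j}=Z_0+tA^{-T}Z(t)A^{-1}.
$$
The function $\operatorname{tr}Z(t)$ is rational, and all its Taylor coefficients are positive. It therefore has a finite radius of convergence $t_0>0$ and a pole of modulus $t_0$. Since $|\operatorname{tr}Z(t)|\le\operatorname{tr}Z(|t|)$, it tends to infinity as $t\uparrow t_0$.

Let $Z$ be a limit point of $Z(t)/\operatorname{tr}Z(t)$ as $t\uparrow t_0$. Then
$$
Z\succeq0,\qquad\operatorname{tr}Z=1,\qquad\operatorname{tr}(ZD)\le0,\qquad Z=t_0A^{-T}ZA^{-1}.
$$
Write $Z=R^TR$ with $R$ of full row rank. The last identity gives $\sqrt{t_0}\,RA^{-1}=UR$ for an orthogonal matrix $U$. Choose a unitary $Q$ for which $QUQ^*$ is diagonal. The rows $\phi_l$ of $QR$ are then left eigenvectors of $A$. Hence $\operatorname{tr}(ZD)=\sum_l\phi_lD\phi_l^*>0$, a contradiction. $\Box$

The construction of $Z$ is the resolvent argument of Perron–Frobenius theory, applied to the semidefinite cone.

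**Proposition 5** (Long-horizon limit): *The sequence $\Gamma_N$ is nondecreasing and tends to $\Gamma_\infty$. Moreover, for each $g\in(0,\Gamma_\infty)$ there is a bounded, positive, nondecreasing sequence $(\mu_i)_{i\ge0}$ with*
$$
\sum_{i\ge0}\mu_i\mathcal L^i(W_E-g^2W_B)\succ0.\tag{12}
$$

**Proof.** If $\phi A=a\phi$, then $\phi W_X(\mu)\phi^*$ equals $|\phi X|^2$ times a positive factor independent of $X$. Hence $\Gamma_N\le\Gamma_\infty$.

Replacing $\mu$ by $(\varepsilon,\mu_0,\dots,\mu_{N-1})$ replaces $W_X(\mu)$ by $\mathcal L(W_X(\mu))+\varepsilon W_X$. For small $\varepsilon>0$, this preserves the strict inequality in (6). Thus $\Gamma_{N+1}\ge\Gamma_N$.

For $g<\Gamma_\infty$, let $D=\sum_{i\ge0}\mathcal L^i(W_E-g^2W_B)$. On a left eigenvector,
$$
\phi D\phi^*=\frac{|a|^2}{(|a|^2-1)^2}\big(|\phi E|^2-g^2|\phi B|^2\big)>0 .
$$
Take $c_0,\dots,c_J$ from Proposition 4, increasing $c_0$ slightly so that $c_0>0$. With $\mu_i=c_0+\dots+c_{\min(i,J)}$, the sum in (12) equals $\sum_jc_j\mathcal L^j(D)\succ0$. Its truncation to $i<N$ is positive definite for all large $N$, so eventually $\Gamma_N\ge g$. $\Box$

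For $q=1$ we have $E=F(A)B$. In that case $\Gamma_1$ is the smallest singular value of $W_B^{-1/2}F(A)W_B^{1/2}$, and $\Gamma_\infty$ is the smallest eigenvalue modulus of the same matrix. A similar distinction separates monotone from asymptotic convergence in iterative learning control (Bristow et al., 2006).

The ratio of the two can be arbitrarily large with just two plant states. Take a single-input plant with a double pole at $a>1$ and the non-minimum phase model $F(z)=(z-a-\varepsilon)/z^2$. Then $\Gamma_\infty=|\varepsilon|/a^2$. The two singular values have product $F(a)^2$, and the larger has a positive limit as $\varepsilon\to0$. Hence $\Gamma_1=\Theta(\varepsilon^2)$.

### 5.2 The Required Horizon

Let $\rho$ be the spectral radius of $A$, and let $M=|\det A|$ be the product of the unstable pole moduli.

**Proposition 6** (Horizon for a unit-delay reference model): *Let $F(z)=z^{-1}I$, so that $\Gamma_\infty=1/\rho$.*

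*(a) $\Gamma_N\le M^{-1/(qN)}$, with equality when $q=N=1$.*

*(b) If $0<\gamma<R<1/\rho$, then $\Gamma_N>\gamma$ whenever*
$$
N\log\frac R\gamma\ge\frac{2\log M}{1-R\rho}+\log\frac2{1-R}.
$$

*(c) If $q=1$ and $A^n=\rho^nI$, then $\Gamma_N=\rho^{-\max(1,\,n/N)}$.*

**Proof.** Here $E=A^{-1}B$, so $W_E(\mu)=\mathcal L(W_B(\mu))$.

(a) The matrix $W_B(\mu)-W_E(\mu)=\sum_i\mu_i\mathcal L^{i+1}(BB^T)$ is positive semidefinite, with rank at most $qN$. The eigenvalues of $W_B(\mu)^{-1}W_E(\mu)$ therefore lie in $(0,1]$, and at most $qN$ of them differ from $1$. Their product is $M^{-2}$. The smallest is thus at most $M^{-2/(qN)}$, with equality if $qN=1$.

(b) With $\mu_i=\gamma^{-2i}$, the sum telescopes:
$$
W_E(\mu)-\gamma^2W_B(\mu)=\gamma^{2-2N}\big(\mathcal L^N(W_B)-\gamma^{2N}W_B\big).\tag{13}
$$
For a real row vector $\phi\neq0$, put $y_m=\phi A^{-m-1}B$, $m\ge0$, and let $\sigma$ be the left shift on $\ell_2$. Positive definiteness of (13) means that $\|y\|<\gamma^{-N}\|\sigma^Ny\|$ for every such $\phi$.

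Let $a_1,\dots,a_n$ be the eigenvalues of $A$, and set
$$
\Phi(w)=\prod_l\frac{w-1/a_l}{1-w/\bar a_l}.
$$
Then $|\Phi|=1$ on the unit circle, and $\Phi(\sigma)y=0$ by the Cayley–Hamilton theorem. On $|w|=R$,
$$
\frac1{|\Phi(w)|}\le\prod_l\frac{|a_l|-R}{1-R|a_l|}\le M^\kappa,\qquad\kappa=\frac2{1-R\rho}.
$$
The second inequality holds because $\log\frac{e^t-R}{1-Re^t}$ vanishes at $t=0$ and has derivative at most $\kappa$ on $[0,\log\rho]$.

Let $h$ be the Taylor polynomial of $1/\Phi$ of degree $N-1$, and write $1-\Phi h=w^NH$. The function $H$ is analytic on the closed unit disk. By Cauchy's estimates, on the unit circle,
$$
|H|\le1+M^\kappa\sum_{m<N}R^{-m}<\frac{2M^\kappa R^{-N}}{1-R}\le\gamma^{-N}.
$$
Since $y=H(\sigma)\sigma^Ny$ and $\|H(\sigma)\|\le\max_{|w|=1}|H(w)|$, the claim follows.

(c) Since $\mathcal L(W_B)\preceq W_B$, for $N\le n$ we have $\mathcal L^N(W_B)\succeq\mathcal L^n(W_B)=\rho^{-2n}W_B$. By (13), $\Gamma_N\ge\rho^{-n/N}$, and (a) gives equality. For $N\ge n$, Proposition 5 gives $1/\rho=\Gamma_n\le\Gamma_N\le1/\rho$. $\Box$

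Part (a) is the counterpart of the total capacity bound of Qiu et al. (2013). By (a) and (b), for fixed $q$, $\rho$ and $\gamma\in(0,1/\rho)$, the least sufficient horizon is $\Theta(1+\log M)$. For the plant $y(k+10)=2^{10}y(k)+v(k)$, part (c) gives the values in Table 1.

*Table 1. Exact tolerable revision gain for a tenth-order plant*

| Horizon $N$ | 1 | 2 | 5 | $\ge10$ |
|---|---|---|---|---|
| $\Gamma_N$ | $1/1024$ | $1/32$ | $1/4$ | $1/2$ |

## 6. Fixed Inner Loops, Narrower Classes, and Overall Stability

### 6.1 Fixed Inner Loops

The inner loops in VMK's Proposition 2 are fixed dynamical systems. They need not satisfy (3) for $j=N-1$, because the prediction that enters the horizon carries the effects of older inputs. We now show that this costs nothing in the limit.

A *fixed inner loop of gain $\gamma$* is a strictly causal map $\tilde v=\Delta(v_{des})$, possibly nonlinear and time-varying, such that $\Delta(0)\in\ell_2$ and
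$$
\sum_{t\le K+1}|\Delta(w)(t)-\Delta(w')(t)|^2\le\gamma^2\sum_{t\le K}|w(t)-w'(t)|^2\tag{14}
$$
for all $w,w',K$. It reports $\tilde v(t|k)=\Delta(w^k)(t)$, where $w^k$ consists of the executed inputs, then the plan of step $k$, then zeros. If $A_2-B_2K_{22}$ is stable, the VMK actuator $x_2(k+1)=A_2x_2(k)+B_2u(k)$ with $u=K_{21}v_{des}-K_{22}x_2$ defines such a map, with $\gamma=\gamma_2$.

**Proposition 7** (Stabilizing fixed inner loops): *Let $\gamma<\Gamma_\infty$. For every sufficiently large $N$, one law of the form (7) makes every run stable for every fixed inner loop of gain $\gamma$.*

**Proof.** Choose $g\in(\gamma,\Gamma_\infty)$, take $\mu$ from (12), and let $\bar\mu=\sup_i\mu_i$. Set $\nu_i=\mu_i$ for $i\le N-2$ and $\nu_{N-1}=N^4$. Since $N^4\mathcal L^{N-1}(W_B)\to0$, the matrix $Y$ tends to the sum in (12). It is therefore positive definite for large $N$.

For $k\ge1$, apply (14) to $w^k$ and $w^{k-1}$. This gives $\sum_{i\le j}|s_i(k)|^2\le\gamma^2\sum_{i\le j}|r_i(k)|^2$ for $j\le N-2$. Weighting as in Proposition 2,
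$$
\sum_{i\le N-2}|s_i(k)|^2/\mu_i\le\gamma^2|r(k)|_\mu^2 .
$$

It remains to bound $s_{N-1}(k)=\Delta(w^k)(k+N)$. Fix $K$ and put $R_K^2=\sum_{k\le K}|r(k)|^2$. For $k\le K$, applying (14) to $w^k$ and $w^K$ gives
$$
|s_{N-1}(k)|\le|\Delta(w^K)(k+N)|+\gamma\sum_{m=k+1}^{\min(K,\,k+N-1)}|r(m)| .
$$
Since $\|w^K\|\le\sqrt N R_K$, the $\ell_2$ norm of $s_{N-1}$ over $k\le K$ is at most $\|\Delta(0)\|+2\gamma NR_K$. Summing (8) now gives
$$
\frac{1-\gamma^2/g^2}{\bar\mu}R_K^2\le c+\frac{(\|\Delta(0)\|+2\gamma NR_K)^2}{g^2N^4},
$$
where $c$ collects $V(e(0))$ and the terms from $k=0$. If $4/N^2<(1-\gamma^2/g^2)/\bar\mu$, then $R_K$ is bounded. This condition does not depend on $\Delta$. Hence $r,s\in\ell_2$, and Proposition 1 applies. $\Box$

The proof works because the entering prediction has a gain polynomial in $N$, while its effect on the imbalance is exponentially small.

### 6.2 Limits for Narrower Classes of Inner Loops

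The inner loop of Proposition 3 saves its budget over time. When the critical pole is real, much simpler inner loops impose the same limit, or nearly so.

**Proposition 8** (Simple inner loops): *Suppose that (2) is attained at a real pole $a$, and let $N$ be arbitrary. For suitable initial states:*

*(a) If $\gamma>\Gamma_\infty$, then against every outer law some inner loop with $|s_i(k)|\le\gamma|r_i(k)|$ for all $i,k$ makes the imbalance grow geometrically.*

*(b) If $\gamma>\frac{2a^2}{a^2+1}\Gamma_\infty$, then against every linear, possibly time-varying, outer law some linear time-invariant inner loop of gain $\gamma$ makes $(x_1,x_f)$ unbounded.*

**Proof.** Choose a real minimizing left eigenvector $\phi$ and an orthogonal $U$ with $\phi E=\Gamma_\infty\phi BU$. Start from any state with $\phi e(0)\neq0$.

(a) Let $s_i(k)=\pm\gamma Ur_i(k)$, with one sign for each step. By (4), the two possible values of $\phi e(k+1)$ are $z_\pm=a\phi e(k)+c_\pm y$, where $c_\pm=\Gamma_\infty\pm\gamma/a$ and $y=\sum_ia^{-i}\phi BUr_i(k)$. We have
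$$
c_+z_--c_-z_+=2\gamma\,\phi e(k),\qquad|c_+|+|c_-|=2\max(\Gamma_\infty,\gamma/|a|).
$$
One of the signs therefore multiplies $|\phi e|$ by at least $\min(\gamma/\Gamma_\infty,|a|)>1$.

(b) Let $\tilde v(k+1)=\delta Uv_{des}(k)$ and $\zeta_k=\phi\xi(k)+\phi B\tilde v(k)/a$. By (1), $\zeta_k$ is bounded whenever $(x_1,x_f)$ is. Moreover,
$$
\zeta_{k+1}=a\zeta_k+(\Gamma_\infty+\delta/a)\,\phi BUv_{des}(k).
$$
Under a linear law, induction shows that $\zeta_k$ and all data available at step $k$ are polynomials in $\delta$ of degree at most $k$. At $\delta_0=-a\Gamma_\infty$ we have $\zeta_k=a^k\zeta_0$, with $\zeta_0=\phi e(0)\ne0$. This settles the case $|\delta_0|\le\gamma$.

Otherwise the hypothesis gives $|\delta_0|/\gamma=(\lambda+1/\lambda)/2$ with $1<\lambda<|a|$. The extremal property of the Chebyshev polynomial $T_k$ yields
$$
\max_{|\delta|\le\gamma}|\zeta_k|\ge\frac{|a|^k|\zeta_0|}{T_k(|\delta_0|/\gamma)}\ge(|a|/\lambda)^k|\zeta_0|.\tag{15}
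$$
Suppose that $\zeta_k$ were bounded for each $\delta\in[-\gamma,\gamma]$. For any $\varepsilon>0$, it would then be bounded by a single constant $c$ outside a fraction $\varepsilon$ of that interval. Remez's inequality (Borwein and Erdélyi, 1995) bounds such a polynomial on the whole interval by $c\,T_k\big(\frac{1+\varepsilon}{1-\varepsilon}\big)$. For small $\varepsilon$, this contradicts (15). $\Box$

Part (b) uses the familiar degree argument for linear iterative methods, and its constant corresponds to the optimal gain margin of Tannenbaum (1980). Together with Proposition 7, it places the best long-horizon margin of linear outer laws against linear time-invariant mismatch in $[\Gamma_\infty,2\Gamma_\infty)$ when the critical pole is real.

### 6.3 Overall Stability

We can now state the main result.

**Theorem 9** (Exact limits on inexact matching): *Consider the unconstrained system (1) under Assumptions 1–4, with one exchange of $N$-step predictions per step.*

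1. *If $\gamma<\Gamma_N$, one quadratic MPC law stabilizes every inner loop of revision gain $\gamma$. If $\gamma>\Gamma_N$, no deterministic outer law even keeps $(x_1,x_f)$ bounded for all of them.*
2. *As $N\to\infty$,*
$$
\Gamma_N\uparrow\Gamma_\infty=\min_{\substack{\psi A_1=a\psi,\ \psi\neq0\\ |a|>1}}\frac{|\psi B_1F(a)|}{|\psi B_1|}.
$$
3. *For every stabilizing terminal gain, the VMK condition $\gamma_1\gamma_2<1$ implies $\gamma_2<\Gamma_1$. With sufficiently long predictions, $\gamma_2<\Gamma_\infty$ suffices for stability.*
4. *For $q=1$ and $F(z)=1/z$, we have $\Gamma_1=1/M$ and $\Gamma_\infty=1/\rho$.*

**Proof.** Part 1 is Propositions 2 and 3, part 2 is Proposition 5, and part 4 is Proposition 6.

For part 3, regard the terminal law as an outer law with $N=1$. By the small gain theorem, it stabilizes every inner loop of revision gain less than $1/\gamma_1$. Part 1 then gives $1/\gamma_1\le\Gamma_1$. The remaining statement is Proposition 7. $\Box$

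## 7. Conclusions and Future Work

We determined how much reference model mismatch, measured by revision gain, an unconstrained hierarchical controller can tolerate with one exchange of predictions per step. The exchange that VMK use to enlarge the region of attraction also enlarges the robustness margin, in some cases by a factor exponential in the plant order. The ultimate limit is the gain of the reference model at the worst unstable pole.

We have not treated the boundary case $\gamma=\Gamma_N$, poles on the unit circle, or input saturation. The exact margin for the narrower class of time-invariant inner loops is also not determined here.
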